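# ONE RECURSION IS ENOUGH TO ANALYZE QUANTIZATION-AWARE TRAINING WITH A FIXED TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantization-aware training (QAT) rounds the operands of a matrix product in the forward pass and differentiates as if no rounding had occurred. It therefore minimizes one loss and is evaluated on another. For linear regression with a fixed pre-quantization transform, the TWIST paper (Anonymous, 2026) proves that the quantized loss nevertheless converges at rate $O(1/K)$, to a floor bounded by the reconstruction error of the true weights. We give a simpler proof, with the same hypotheses and constants. It consists of one variance computation, one quadratic expansion and one scalar recursion.

## 1 INTRODUCTION

Low-precision models are usually trained with the straight-through estimator (STE) (Bengio et al., 2013), often after an invertible transform has made weights and activations easier to round. TWIST (Anonymous, 2026) uses the data-adaptive WUSH transform (Chen et al., 2026a) for this purpose. Its main guarantee, Theorem E.8, gives the limiting loss of SGD–STE in linear regression, the rate of convergence, and a bound on the limit that WUSH minimizes.

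The difficulty is that training does not converge to the minimizer of the quantized loss. Near the limit, the loss has a term that is *linear* in the weight error, so a mean-square error of order $1/K$ gives only a $K^{-1/2}$ rate. The original proof solves separate recursions for the second moment and the mean, then recombines them for each step-size schedule. A further argument bounds the limiting loss.

**Contribution.** We replace these separate arguments by three observations. *(i) One variance.* The quantized risk and the mean STE update both follow from the variance of a sum of independent scalars. *(ii) One expansion.* Expanding the loss at the limit of training controls the convergence error. The same identity, evaluated at the true weights, bounds the floor. *(iii) One recursion.* The norm of the mean error and the mean squared error contract by a common factor, so we add them before solving anything.

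**Results.** Theorem 4.3 contains all of Theorem E.8, including its step-size range and explicit constants. The argument also shows the following.

- With decreasing steps, the entire contribution of the initialization decays as $K^{-2}$.
- The floor equals the reconstruction error only if the activations are unquantized or the true weights vanish.

The nonlinear guarantee of the TWIST paper (Theorem E.10) is an independent result, which we do not treat.

## 2 RELATED WORK

**Convergence of QAT.** The closest work is Anonymous (2026, Appendix E), which contains the only earlier proof of this theorem that we know. The model, the theorem and its constants come from there. We also retain its one-step second-moment estimate and its use of Cauchy–Schwarz on the linear term, and we prove both below. Wei et al. (2025) and Counathe et al. (2026) bound the loss of STE training by quantization errors along the trajectory. Zhang et al. (2025) study quantized SGD in high-dimensional regression.

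**Noise as regularization.** It is well known from dropout that multiplicative input noise acts as a ridge penalty (Wager et al., 2013; Srivastava et al., 2014). Clara et al. (2024) and Li et al. (2024) analyze the resulting iterates. Whalen et al. (2026) compute quantization noise one dot product at a time, to first order. Lemma 4.1 applies these ideas.

**Step-size recursions.** Recursions like ours go back to Chung (1954). Telescoping them with polynomial weights is a device used by Lacoste-Julien et al. (2012) and Stich (2019).

**Optimal transforms.** WUSH is due to Chen et al. (2026a). The same matrix minimization occurs in the theory of minimum-roundoff-noise filters (Mullis & Roberts, 1976), and Chen et al. (2026b) prove a related bound by Cauchy–Schwarz. Section 4.3 is included for completeness and claims no new result.

## 3 METHODOLOGY

### 3.1 Background on QAT for linear regression

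**Data and notation.** Write $\langle A,B\rangle=\operatorname{tr}(AB^\top)$ and $\|A\|_N^2=\langle AN,A\rangle$ for $N\succ0$. A batch $(X,Y)$ has as its rows independent samples of $x\in\mathbb R^d$ and $y=W_*x+\varepsilon\in\mathbb R^{d_{\rm out}}$, with finite second moments and $\mathbb E[\varepsilon\mid x]=0$. Assume $\Sigma:=\mathbb E[X^\top X]\succ0$. The full-precision loss is

$$
L(W):=\mathbb E\|XW^\top-Y\|_{\rm F}^2=L(W_*)+\|W-W_*\|_\Sigma^2 .
$$

**Definition 3.1 (Multiplicative noise).** *For $A\in\{X,W\}$, the quantizer is $q_A(M)=M+\Xi_A\odot M$, where $\odot$ is the entrywise product. Given the data, the weights and the training history, all entries of $\Xi_X$ and $\Xi_W$ are independent and centered, with fixed variances $\sigma_X^2$ and $\sigma_W^2$ respectively.*

**Objective and update.** Fix an invertible $T\in\mathbb R^{d\times d}$. The quantized prediction, its risk and its reconstruction error are

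$$
\widehat Y(W,X):=q_X(XT^{-1})\,q_W(WT^\top)^\top,\qquad
J(W):=\mathbb E\|\widehat Y-Y\|_{\rm F}^2,\qquad
R(W):=\mathbb E\|\widehat Y-XW^\top\|_{\rm F}^2 .
$$

SGD–STE starts from a deterministic $W_0$. At step $t$ it draws a fresh batch and sets

$$
W_{t+1}=W_t-\eta_tG_t,\qquad
G_t:=2\big(\widehat Y(W_t,X_t)-Y_t\big)^\top\widehat X_t,\qquad
\widehat X_t:=q_X(X_tT^{-1})\,T .
$$

Here $\widehat Y$ and $\widehat X_t$ share the same activation noise. We write $\mathbb E_t$ for expectation given everything before the draws of step $t$.

### 3.2 Our approach: center everything at the limit of training

Define

$$
c_q:=(1+\sigma_X^2)(1+\sigma_W^2)-1,\qquad
P:=T^\top\operatorname{Diag}(T^{-\top}\Sigma T^{-1})\,T\succ0,\qquad
\phi(W,T):=\|W\|_P^2,
$$

where $\operatorname{Diag}$ sets the off-diagonal entries to zero. Note that $c_q\ge\sigma_X^2$. Put

$$
H_T:=\Sigma+c_qP,\qquad H_{\rm s}:=\Sigma+\sigma_X^2P,\qquad W_{\rm s}:=W_*\Sigma H_{\rm s}^{-1}.
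$$

We will see that training minimizes $L+\sigma_X^2\phi$, whose minimizer is $W_{\rm s}$, while it is evaluated on $L+c_q\phi$. We measure all errors from $W_{\rm s}$, in the norm $\|\cdot\|_{\rm s}:=\|\cdot\|_{H_{\rm s}}$. The definition of $W_{\rm s}$ rearranges to

$$
(W_*-W_{\rm s})\Sigma=\sigma_X^2\,W_{\rm s}P. \tag{1}
$$

## 4 THEORETICAL ANALYSIS

### 4.1 The risk and the mean update

**Lemma 4.1 (Noise is a ridge penalty).** *For all $W$ and $t$,*

$$
R(W)=c_q\|W\|_P^2,\qquad J(W)=L(W)+c_q\|W\|_P^2,\qquad \mathbb E_tG_t=2(W_t-W_{\rm s})H_{\rm s}.
$$

*Proof.* Let $\tilde x_{ni}$ and $\tilde w_{ji}$ be the entries of $XT^{-1}$ and $WT^\top$. Entry $(n,j)$ of $\widehat Y$ is $\sum_i\mu_i\tilde x_{ni}\tilde w_{ji}$, with $\mu_i=(1+(\Xi_X)_{ni})(1+(\Xi_W)_{ji})$. Given the data, these multipliers are independent, with mean $1$ and variance $c_q$. The entry therefore has mean $(XW^\top)_{nj}$ and variance $c_q\sum_i\tilde x_{ni}^2\tilde w_{ji}^2$. Since $\mathbb E\sum_n\tilde x_{ni}^2=(T^{-\top}\Sigma T^{-1})_{ii}$, the expected total variance is $c_q\|W\|_P^2$. This gives $R$, and adding the squared bias $L(W)$ gives $J$.

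The prediction $\widehat X_tW^\top$ has the same form, with multipliers $1+(\Xi_X)_{ni}$. Hence, as quadratic polynomials in $W$,

$$
\mathbb E_t\|\widehat X_tW^\top-Y_t\|_{\rm F}^2=L(W)+\sigma_X^2\|W\|_P^2 .
$$

Averaging $G_t$ over the weight noise leaves $2(\widehat X_tW_t^\top-Y_t)^\top\widehat X_t$, so $\mathbb E_tG_t$ is the gradient of the left side at $W_t$. The gradient of the right side is $2(W_tH_{\rm s}-W_*\Sigma)=2(W_t-W_{\rm s})H_{\rm s}$. □

### 4.2 Convergence of SGD–STE with a fixed transform

**Assumption 4.2 (Variance growth).** *There are finite constants $A_T,B_T\ge0$ such that, at every step,*

$$
\mathbb E_t\|G_t-\mathbb E_tG_t\|_{\rm s}^2\le A_T\|W_t-W_{\rm s}\|_{\rm s}^2+B_T .
$$

This is Assumption E.7 of Anonymous (2026). As in that paper, the residuals due to forward quantization and to the STE are

$$
\Delta_{\rm FQ}:=\min J-L(W_*),\qquad \Delta_{\rm STE}:=J(W_{\rm s})-\min J,
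$$

and the constants are

$$
m:=2\lambda_{\min}(H_{\rm s}),\qquad
r:=\lambda_{\max}(H_{\rm s}^{-1/2}H_TH_{\rm s}^{-1/2}),\qquad
F_0:=\|W_0-W_{\rm s}\|_{\rm s}^2,
$$

$$
\eta_{\max}:=\min\Big\{\frac1{2\lambda_{\max}(H_{\rm s})},\frac m{m^2+A_T}\Big\},\qquad
C_T:=rF_0+2\sqrt{r\Delta_{\rm STE}F_0},\qquad
V_T:=\frac{rB_T}m .
$$

**Theorem 4.3 (Rate and loss floor).** *Under Assumption 4.2, let*

$$
e_K:=\mathbb EJ(W_K)-L(W_*)-\Delta_{\rm FQ}-\Delta_{\rm STE}=\mathbb EJ(W_K)-J(W_{\rm s}).
$$

*For a constant step $0<\eta\le\eta_{\max}$,*

$$
\boxed{|e_K|\le C_T(1-m\eta)^K+\eta V_T.} \tag{2}
$$

*For $\eta_t=2/[m(t+t_0)]$ with $t_0\ge2/(m\eta_{\max})$, we have $W_K\to W_{\rm s}$ in mean square, and*

$$
\boxed{|e_K|\le\frac{(t_0-1)^2C_T+4KV_T/m}{(K+t_0-1)^2}=O(1/K).} \tag{3}
$$

*The floor satisfies*

$$
\boxed{0\le\Delta_{\rm FQ}+\Delta_{\rm STE}\le R(W_*)=c_q\,\phi(W_*,T),} \tag{4}
$$

*and it equals $R(W_*)$ if and only if $\sigma_X^2=0$ or $W_*=0$.*

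*Proof.* **The expansion.** By Lemma 4.1 and (1), $\nabla J(W_{\rm s})=2Z$, where $Z:=(c_q-\sigma_X^2)W_{\rm s}P$. Thus, for every $D$,

$$
J(W_{\rm s}+D)-J(W_{\rm s})=2\langle Z,D\rangle+\|D\|_{H_T}^2. \tag{5}
$$

**The floor.** Take $D=W_*-W_{\rm s}=\sigma_X^2W_{\rm s}P\Sigma^{-1}$. Then

$$
\langle Z,D\rangle=\sigma_X^2(c_q-\sigma_X^2)\|W_{\rm s}P\|_{\Sigma^{-1}}^2\ge0 .
$$

So $L(W_*)\le J(W_{\rm s})\le J(W_*)$, which is (4). The upper bound is an equality exactly when $D=0$, that is, when $\sigma_X^2W_*=0$.

**The recursion.** Let $D_t:=W_t-W_{\rm s}$ and

$$
\Psi_t:=r\,\mathbb E\|D_t\|_{\rm s}^2+2\sqrt{r\Delta_{\rm STE}}\;\|\mathbb ED_t\|_{\rm s},\qquad\text{so that }\Psi_0=C_T .
$$

Minimizing (5) gives $\Delta_{\rm STE}=\|Z\|_{H_T^{-1}}^2$. Take expectations in (5) at $D=D_t$, then use Cauchy–Schwarz and $H_T\preceq rH_{\rm s}$. This gives $|e_t|\le\Psi_t$.

Both schedules have $\eta_t\le\eta_{\max}$. By Lemma 4.1, $\mathbb E_tD_{t+1}=D_t(I-2\eta_tH_{\rm s})$. The matrix $I-2\eta_tH_{\rm s}$ commutes with $H_{\rm s}$ and has spectrum in $[0,1-m\eta_t]$, so it contracts $\|\cdot\|_{\rm s}$ by the factor $1-m\eta_t$. Together with Assumption 4.2, this gives

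$$
\|\mathbb ED_{t+1}\|_{\rm s}\le(1-m\eta_t)\|\mathbb ED_t\|_{\rm s},\qquad
\mathbb E\|D_{t+1}\|_{\rm s}^2\le\big[(1-m\eta_t)^2+A_T\eta_t^2\big]\mathbb E\|D_t\|_{\rm s}^2+B_T\eta_t^2 .
$$

In particular, all these moments are finite. The bracket is at most $1-m\eta_t$, because $(m^2+A_T)\eta_t\le m$. Hence

$$
\Psi_{t+1}\le(1-m\eta_t)\Psi_t+mV_T\eta_t^2. \tag{6}
$$

**The rates.** For a constant step, (6) reads $\Psi_{t+1}-\eta V_T\le(1-m\eta)(\Psi_t-\eta V_T)$, which gives (2). For decreasing steps, put $s=t+t_0\ge2$, so that $m\eta_t=2/s$. Since $s(s-2)\le(s-1)^2$, multiplying (6) by $s^2$ gives

$$
s^2\Psi_{t+1}\le(s-1)^2\Psi_t+4V_T/m .
$$

This telescopes to (3), and also gives $\mathbb E\|D_K\|_{\rm s}^2\le\Psi_K/r\to0$. □

**What the proof removes.** Statements (2)–(4) imply statements (22)–(24) of Theorem E.8. Table 1 compares the two arguments, both starting from the noise model.

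*Table 1: Steps of the two proofs.*

| Task | Anonymous (2026) | This proof |
|---|---|---|
| Quantized risk | Three error matrices, their second moments, trace identities | Variance of a scalar sum |
| Mean update | Second moment of the quantized input matrix | Gradient of the same variance formula |
| Loss error | Square completed at the minimizer of $J$, then re-expanded at $W_{\rm s}$ | Identity (5) |
| Floor | Comparison of two penalized objectives, with a separate case $\sigma_X=0$ | One substitution in (5) |
| $O(1/K)$ rate | Induction for the second moment, matrix product for the mean, product estimate, recombination | One telescoping sum |

**Remark 4.4 (The individual residuals).** The original proof also bounds each residual separately, and these bounds follow too. Both residuals are nonnegative, so (4) gives $\Delta_{\rm FQ}\le c_q\phi(W_*,T)$. For $c_q>0$, it also gives $\|W_{\rm s}\|_P\le\|W_*\|_P$, because $c_q\|W_{\rm s}\|_P^2\le J(W_{\rm s})-L(W_*)$. Since $H_T\succeq c_qP$,

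$$
\Delta_{\rm STE}\le\frac{\|Z\|_{P^{-1}}^2}{c_q}\le\frac{(c_q-\sigma_X^2)^2}{c_q}\,\phi(W_*,T).
$$

### 4.3 The transform that minimizes the bound

The proof of Theorem 4.3 is complete. We now let $T$ vary and verify that WUSH minimizes the right side of (4).

Write $\Sigma=L_XL_X^\top$ with $L_X$ square, and let $N:=(L_X^\top W_*^\top W_*L_X)^{1/2}$. Choose an orthogonal $O$ such that $ONO^\top$ has constant diagonal. To construct one, take a unit vector with Rayleigh quotient $\operatorname{tr}N/d$ as the first row, and recurse on its orthogonal complement (as in Anonymous, 2026, Remark E.4).

**Proposition 4.5 (Optimal transform).** *We have $\inf_T\phi(W_*,T)=(\operatorname{tr}N)^2/d$. If $N\succ0$, the infimum is attained at $T^\star=ON^{-1/2}L_X^\top$.*

*Proof.* Write $T=QL_X^\top$. Let $u_i$ be row $i$ of $QN$ and $v_i$ be column $i$ of $Q^{-1}$. Two applications of Cauchy–Schwarz give

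$$
\phi(W_*,T)=\sum_i\|u_i\|^2\|v_i\|^2\ge\sum_i(QNQ^{-1})_{ii}^2\ge\frac{(\operatorname{tr}N)^2}d .
$$

For $Q=O(N+\delta I)^{-1/2}$ we have $\|u_i\|^2\le\operatorname{tr}N/d$ and $\|v_i\|^2=\operatorname{tr}N/d+\delta$. Take $\delta=0$ if $N\succ0$, and let $\delta\downarrow0$ otherwise. □

To identify $T^\star$, write $W_*^\top W_*=L_WL_W^\top\succ0$ with $L_W$ square, and take the singular value decomposition $L_W^\top L_X=USV^\top$. Then $N=VSV^\top$. If $H$ is a normalized Hadamard matrix of order $d$, we may choose $O=HV^\top$. This gives $T^\star=HS^{-1/2}V^\top L_X^\top$, the WUSH transform.

## 5 CONCLUSION

The fixed-transform guarantee for TWIST follows from the ridge form of the risk, the expansion (5) and the recursion (6). The constant $C_T$ is the initial value of the quantity that contracts. Since (6) holds for every deterministic schedule with $0<\eta_t\le\eta_{\max}$, other schedules require only solving this scalar inequality. Like the original, the result assumes the multiplicative noise model and a transform that stays fixed during training.
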